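# Hierarchies of Coordinators for Adversarial Team Games with Independent Signals: A Tight Exponent for Every Visibility Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Converting an adversarial team game into a two-player zero-sum game has a cost exponential in the number of private states. We determine what remains of this cost when an additive error is allowed and information comes from a fixed number of independent signals, each with arbitrarily many outcomes. For every *visibility structure*, that is, every specification of which decisions see which signals, a short recursion assigns an integer $e(x)$ to each signal $x$. Let $e\ge1$ be the largest of these integers, and let $\ell$ bits describe a team's choices once the signals are fixed. We prove that sampling $O(\ell^{e(x)})$ outcomes of each signal preserves the value up to any fixed error. We also prove that an approximate team-maxmin equilibrium with correlation of an explicit game of size $N$ can be computed in randomized time $N^{O(\log^{e-1}N)}$. For a small enough error, both exponents are optimal for every structure: the first unconditionally, and the second under the randomized Exponential Time Hypothesis. The upper bounds replace the single coordinator of the team with a hierarchy of coordinators exchanging short messages.

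## 1 Introduction

Large two-player zero-sum (2p0s) games are usually solved by shrinking them first, and private cards are among the first things to be abstracted. This step is more delicate in *adversarial team games*. Teammates agree on a strategy before play and then act on different observations, so even a payoff-irrelevant observation may help them coordinate. The standard solution concept is the *team-maxmin equilibrium with correlation* (TMECor), whose computation is NP-hard [11, 19].

Carminati, Cacciamani, Ciccone and Gatti [9] made 2p0s tools available in this setting. They record which player sees each move, in an *extensive-form game with visibility* (vEFG). They then replace the team with a coordinator who prescribes an action for every private state. With $A$ actions and $S$ private states there are $A^S$ prescriptions, and they leave open whether more efficient abstractions exist. We ask how far such a game can be shrunk, and how the answer depends on who sees what.

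**Related works.** Two lines of research are close to ours.

The first gives exact representations of a team's strategies, building on the common-information approach of [20]. Besides [9], it includes tree decompositions [23] and the team belief DAG [10, 22]. Their general size bounds are exponential in the number of private states per public state.

The second approximates optimization problems by sampling. Sparse sampling removes the dependence on the number of states for one fully informed agent [18], and analogous theorems hold for dense constraint satisfaction [2, 5, 7, 14]. In *free games*, cooperating players each see one independent signal of their own. Aaronson, Impagliazzo and Moshkovitz [1] approximate their value in time $N^{O(\log N)}$ and prove a nearly matching conditional lower bound; see also [15]. Overlapping observations arise in property testing. There, Karpinski and Markó [17] give tower-type sample bounds for hypergraphs, and Carenini and Seth [8] recently obtained polynomial bounds for distance estimation in graphs. To our knowledge, no earlier work determines the sample size or the running time as a function of the visibility structure.

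**Original contributions.** We give this classification for games with a fixed number of independent signals, including games between two teams (Theorem 1). One recursion determines both the number of outcomes that must be sampled from each signal and, under the randomized Exponential Time Hypothesis (ETH), the exponent of the running time. Free games are a case with $e=2$.

The main ingredient is a new representation with one coordinator for each set of signals (Theorem 2). Coordinators exchange messages whose lengths do not depend on the number of private states. The recursion prescribes these lengths, and they survive the composition of hierarchies without any loss in the exponent. A construction that follows the same recursion gives the lower bounds (Theorem 5).

The classification separates structures that look alike (Section 7). Consider a team of fixed size $n$ and $H$ rounds. If each signal is seen when it is drawn or never, the worst exponent is $\Theta(H^{n-1})$. If signals can be shown later, two teammates already reach $\binom{2H}{H}$.

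Several tools are borrowed. Best responding to a sample of the partners' choices comes from [1, 14]. The row and column check in our lower bound is of the kind used in [3, 4], and we combine it with the proofs of proximity of [6, 12].

## 2 Preliminaries

**Team games with independent signals.** There are $r\ge1$ signals, indexed by $[r]$. Signal $x$ takes a value $y_x$ in a finite set $Y_x$ with law $\mu_x$, independently of the others. We write $Y=\prod_xY_x$ and $\mu=\prod_x\mu_x$, and $y_S$ for the restriction of $y$ to $S\subseteq[r]$.

A *visibility structure* is a nonempty family $\mathcal V$ of subsets of $[r]$, called *views*. Each view $V$ has a finite action set $A_V$, and $A=\prod_VA_V$. A *joint plan* $f$ consists of one function $f_V:Y_V\to A_V$ per view.

The opponent, a player or a team, has its own structure $\mathcal W$, joint action set $B$, and plans $g$. The team receives $u(y,a,\beta)\in[0,1]$, and we put $\bar u(f,g)=\mathbb E_y\,u(y,f(y),g(y))$. The explicit size of the game is $N=|Y||A||B|$. Let $\ell\ge1$ be the larger of $\sum_V\lceil\log_2|A_V|\rceil$ and the same sum for the opponent.

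**Strategies and TMECor.** A strategy is a distribution over joint plans. The value $v(G)$ of a game $G$ is the max-min of $\bar u$ over strategies. In an *$\varepsilon$-TMECor*, each side's strategy guarantees the value up to $\varepsilon$.

**Relation to vEFGs.** Consider a vEFG in which $r$ chance moves are independent signals. Suppose that erasing their outcomes leaves a fixed tree, the *skeleton*, and that each skeleton infoset determines which signals its owner has seen. Payoffs and the probabilities of the other chance moves may depend arbitrarily on the signals, and actions may be public or hidden.

Let $A_V$ be the product of the action sets of the team's skeleton infosets that see exactly $V$. This gives a game as above, with $\ell$ depending only on the skeleton. In poker, the skeleton is the betting tree. Conversely, each of our games is a vEFG with hidden actions, in which any chain of views can be assigned to one member with perfect recall.

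Bounded dependence is also covered. If the signals have a law $\nu\le\kappa\mu$, use the payoff $u\nu/(\kappa\mu)$ and the accuracy $\varepsilon/\kappa$. Dealing $c$ cards from a deck of at least $c^2$ cards has $\kappa\le2$.

**Notation.** We write $P+x$ for $P\cup\{x\}$. Throughout, $\varepsilon\in(0,1)$ and $\lambda=\ell/\varepsilon^2$. Hidden constants depend only on $r$, and also on $\varepsilon$ when it is declared fixed. Running times count arithmetic operations.

## 3 How Visibility Determines the Cost of Coordination

For $P\subseteq[r]$, let $\mathrm{cl}(P)$ be the intersection of the views containing $P$, or $[r]$ if there are none. This is the information common to all decisions that see $P$. Two signals $x,b$ are *separated at $P$* if $x\notin\mathrm{cl}(P+b)$ and $b\notin\mathrm{cl}(P+x)$. In words, among the decisions that see $P$, one sees $b$ but not $x$, and another sees $x$ but not $b$.

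**Definition 1 (Visibility exponent).** If $x\in\mathrm{cl}(P)$, put $e(x\mid P)=0$. Otherwise put

$$
e(x\mid P)=\max\Big\{1,\ \max_{b\,:\ x,b\text{ separated at }P}\big[\,e(x\mid P+b)+e(b\mid P+x)\,\big]\Big\}.
$$

The recursion is well founded, since both conditioning sets are larger than $P$. By induction, $e(x\mid P)\le2^{r-|P|-1}$ for $x\notin P$.

Let $e(x)=e(x\mid\emptyset)$ and $e=\max\{1,\max_xe(x)\}$. When both sides are present, $e(x)$ and $e$ denote the larger of the values for $\mathcal V$ and $\mathcal W$.

The *sampled game* $G'$ with sizes $(m_x)$ is obtained by drawing $m_x$ independent outcomes of each signal $x$. In $G'$, signal $x$ is a uniform index in $[m_x]$, and payoffs are evaluated at the corresponding outcomes.

**Theorem 1 (Classification).** *Fix $r$ and any visibility structures $\mathcal V,\mathcal W$. For every sufficiently small fixed $\varepsilon>0$, the following hold for games with independent signals and these structures.*

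1. *Sample sizes $m_x=O(\ell^{e(x)})$ suffice for $\mathbb E|v(G')-v(G)|\le\varepsilon$. If $e(x)\ge1$, some games require $m_x\ge\ell^{e(x)}/\operatorname{polylog}\ell$, whatever the other sizes are.*
2. *An $\varepsilon$-TMECor can be computed in randomized time $N^{O(\log^{e-1}N)}$. If $e\ge2$ and the randomized ETH holds, time $N^{O(\log^{e-1-\eta}N)}$ does not suffice for any $\eta>0$, even to approximate the value.*

This follows from Theorems 3, 4 and 5 below, since $\ell=O(\log N)$. Their proofs are in Appendix A.

## 4 Hierarchical Representation

In this section and in Theorem 2 the team plays alone, with a payoff $u:Y\times A\to[0,1]$.

Give each signal an unlimited supply of *symbols*. A *probe* for $U\subseteq[r]$ assigns a symbol to every signal outside $U$. A *seed* $\omega$ replaces each symbol of signal $x$ with an independent draw from $\mu_x$. Given a seed, $y_U$ and a probe $z$ form a point $(y_U,z)\in Y$.

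**Definition 2 (Hierarchy).** A hierarchy has one coordinator for each $U\subseteq[r]$. It specifies:

- for each $T\subsetneq U$, the length $k(T,U)$ in bits of a message from $T$ to $U$;
- for each $U$, a finite set $Z_U$ of probes;
- for each $U$, a deterministic *rule*. Its inputs are the incoming messages and the tables $u((y_U,z),\cdot)$ for $z\in Z_U$. Its output consists of the outgoing messages and, if $U$ is a view, an action in $A_U$.

Given $\omega$ and $u$, the output of $U$ depends only on $y_U$, so the hierarchy defines a joint plan $f^{\omega,u}$. No communication takes place during play. A member with view $V$ simulates all the coordinators $U\subseteq V$ using the shared seed.

To measure a hierarchy, define

$$
\varphi(S\mid P)=\max\sum_j e\big(b_j\mid P\cup\{b_1,\dots,b_{j-1}\}\big),
$$

where the maximum is over finite sequences $b_1,b_2,\dots$ in $S$. Repeated entries contribute zero.

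**Definition 3 (Narrow hierarchy).** A hierarchy is *narrow* if:

- **(N1)** for all $T\subsetneq U$ and **every** $x\in U\setminus T$, we have $k(T,U)=O(\ell\lambda^{e(x\mid T)-1})$, and $k(T,U)=0$ if $e(x\mid T)=0$;
- **(N2)** for all $U$ and $S$, the probes in $Z_U$ have $O(\lambda^{\varphi(S\mid U)})$ distinct restrictions to $S\setminus U$.

## 5 Hierarchical Team Conversion Algorithm

A coordinator is *free* if it has no rule or probes and its output may be any function of its signals. Algorithm 1 starts with free coordinators and gives them rules using two operations, defined in Appendix A.2.

Graft makes all decisions that see a signal $x$ respond jointly to those that do not. Close makes the last free coordinator optimize its output over a nested sample.

```
Algorithm 1: Hierarchical Team Conversion
function Build(P, ε)            // coordinators are the supersets of P
    if some x lies in cl(P) \ P:
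        return Build(P + x, ε), with idle coordinators added
    H ← all coordinators free, no messages
    for each signal x outside P:
        K ← Build(P + x, ε/(2r)), with fresh symbols
        H ← Graft(H, K)
    return Close(H)
```

**Theorem 2.** *$\mathrm{Build}(\emptyset,\varepsilon)$ returns a narrow hierarchy that depends only on $\mathcal V$, the action sets and $\varepsilon$. For all finite signal sets, product laws $\mu$ and payoffs $u$,*

$$
\mathbb E_\omega\,\bar u(f^{\omega,u})\ \ge\ \max_f\bar u(f)-\varepsilon .
$$

*Each action is computed in time $2^{O(\lambda^e)}$, given access to $u$.*

Combining the hierarchies of the two sides with regret minimization gives an equilibrium.

**Theorem 3.** *In a game with independent signals, an $\varepsilon$-TMECor can be computed with probability at least $2/3$ in time $|Y|\cdot2^{O(\lambda^e)}$. Given access to $u$ and to samples of each signal, the value can be estimated within $\varepsilon$, with the same probability, in time $2^{O(\lambda^e)}$.*

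Thus, for a fixed skeleton and accuracy, the cost of finding strategies is linear in the number of deals.

## 6 Sampled Abstractions and Their Limits

**Theorem 4.** *There is $C=C(r)$ such that, in every game with independent signals, sample sizes $m_x\ge C\varepsilon^{-2}\lambda^{e(x)}$ give $\mathbb E|v(G')-v(G)|\le\varepsilon$.*

The game $G'$ has the same skeleton as $G$. Applying the conversion of [9] to it gives a 2p0s game whose size does not depend on the original number of private states.

**Theorem 5.** *For every visibility structure $\mathcal V$ there is $\varepsilon_0>0$ such that the following hold, even with $0/1$ payoffs and an opponent who has a single action.*

1. *Let $e(x)\ge1$. For arbitrarily large $\ell$, there is a game in which $\mathbb E\,v(G')\ge v(G)+3\varepsilon_0$ whenever $m_x\le\ell^{e(x)}/\operatorname{polylog}\ell$.*
2. *Let $e\ge2$ and $\eta>0$. Under the randomized ETH, the value cannot be approximated within $\varepsilon_0$ in randomized time $\mathrm{poly}(N)\,2^{O(\ell^{e-\eta})}$.*

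The second part applies to every algorithm, including any that builds an abstraction adapted to the payoffs.

**Example.** The simplest instance of the construction has two members. One sees a uniform $(i,j,c)\in[q]^2\times\{0,1\}$ and plays $s\in\{0,1\}^q$. The other sees a uniform $p\in\{0,1\}^q$ and plays $t\in\{0,1\}^q$. They win if $s_j=c$ and $\langle s,p\rangle=t_i \pmod 2$.

Fix the second member's plan. For each $i$, at most one $s$ passes the second check with probability above $3/4$, so the value is at most $7/8$.

Now sample at most $q^2/16$ triples. The team can store the sampled bits in a matrix $\pi$ and play its row $\pi_i$ and the vector $\pi p$. It loses only on repeated cells, so the expected value is at least $15/16$.

Even free games therefore need a sample quadratic in the logarithm of the number of actions. The linear dependence stated in [5, Theorem 4.1] and quoted in [1] cannot hold for growing alphabets. We do not use that statement.

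## 7 Evaluation on Card Games

In the third, fourth and sixth rows below, every member acts before the first of the $H$ rounds and after each round.

**Proposition 6.** *The exponent $e$ takes the following values.*

| Visibility structure | Exponent |
|---|---|
| Views form a chain | $1$, and only in this case |
| Any two signals are seen by nested or disjoint sets of views | at most $2$ |
| At least two members, one private hand each, $H$ public cards | $H+2$ |
| $n$ members with strictly nested initial knowledge, $H$ public cards | $\binom{H+n-1}{H}$ |
| $n$ members, draws at times $0,\dots,H$, each seen by a member when drawn or never | at most $2^{n-1}\binom{H+n-1}{H}$ |
| Two members with $H$ cards each, each showing one to the partner per round | $\binom{2H}{H}$ |
| $r$ members, each seeing all signals but her own | $2^{r-1}$ |

The proof is in Appendix B. The third row gives exponents $2$, $3$ and $5$ for the visibility structures of Kuhn, Leduc and Texas Hold'em poker. The lower bounds concern the worst game with a given structure, and make no claim about actual poker payoffs.

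## 8 Conclusions

For team games with a fixed number of independent signals, we determined the exponent of sampled abstraction for every visibility structure. Under the randomized ETH, the same recursion gives the exponent of approximate equilibrium computation.

The constants grow quickly with $r$, and we do not claim that the algorithm is practical or that its dependence on $\varepsilon$ is optimal. Our hard instances use hidden actions, so games in which all actions are public may have smaller exponents. Large hands dealt from a small deck, as in Bridge, are far from independent and remain open.

## A Proofs

### A.1 Properties of the exponent

**Lemma 7.**

- **(a)** *$e(x\mid P)$ and $\varphi(S\mid P)$ are nonincreasing in $P$.*
- **(b)** *$\varphi(S\mid P)+\varphi(S'\mid P\cup S)\le\varphi(S\cup S'\mid P)$.*
- **(c)** *If $x\notin\mathrm{cl}(P\cup S)$, then $e(x\mid P\cup S)+\varphi(S\mid P+x)\le e(x\mid P)$.*

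*Proof.* (a) Let $P\subseteq P'$, and use downward induction on $|P|$. Closure is monotone, so $e(x\mid P')\ge1$ implies $e(x\mid P)\ge1$. For the same reason, a pair separated at $P'$ is separated at $P$. Apply the induction hypothesis to the two terms of Definition 1. The statement for $\varphi$ follows termwise.

(b) Concatenate two optimal sequences. The terms of the second are then conditioned on subsets of their former conditioning sets, so by (a) they do not decrease.

(c) If $x\notin\mathrm{cl}(P+b)$, then

$$
e(x\mid P)\ge e(x\mid P+b)+e(b\mid P+x).
$$

This holds by definition when $x,b$ are separated at $P$. Otherwise the last term is zero, and it holds by (a). Apply this inequality successively along an optimal sequence for $\varphi(S\mid P+x)$, and finish with (a). ∎

### A.2 Proof of Theorem 2

A hierarchy *over $P$* has coordinators only at supersets of $P$. It plays only the views containing $P$, and its payoff depends only on the signals and on the actions of those views.

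We prove by downward induction on $|P|$ that $\mathrm{Build}(P,\varepsilon)$ is a narrow hierarchy over $P$ that loses at most $\varepsilon$ in expectation, for all $Y$, $\mu$ and $u$. We also maintain that coordinator $[r]$ has the empty probe. All coordinators below contain $P$.

Put $\delta=\varepsilon/(2r)$. Replacing $\varepsilon$ with $\delta$ multiplies $\lambda$ by $O(1)$, and the whole construction has $O(1)$ steps. Hence all constants depend only on $r$.

If some $x$ lies in $\mathrm{cl}(P)\setminus P$, the views containing $P$ are exactly those containing $P+x$. The hierarchy over $P+x$ then suffices. So assume $\mathrm{cl}(P)=P$, which gives $e(x\mid P)\ge1$ for all $x\notin P$.

For $D\subseteq[r]\setminus P$, a *$D$-partial hierarchy* is one whose free coordinators are exactly those disjoint from $D$. Its *value* is the expectation over the seed of the best payoff attainable by choosing the functions of its free coordinators. The initial $\emptyset$-partial hierarchy has no messages, is narrow, and has value $\max_f\bar u(f)$.

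**Lemma 8 (Graft).** *Let $\mathcal H$ be a narrow $D$-partial hierarchy over $P$, and let $x\notin P\cup D$. There is a narrow $(D+x)$-partial hierarchy $\mathcal H'$ whose value is at least that of $\mathcal H$ minus $\delta$.*

*Proof.* Let $\mathcal K$ be the hierarchy over $P+x$ with accuracy $\delta$, using fresh symbols. Let $g$ be the plan that $\mathcal H$ produces for the views omitting $x$. It is determined by the coordinators omitting $x$.

*Construction.* In $\mathcal H'$, the coordinators $U\ni x$ follow $\mathcal K$ for the payoff

$$
u^g(y,a)=u(y,a,g(y)).
$$

To read $u^g$ at $(y_U,z)$, coordinator $U$ needs the table of $u$ and the actions of $g$ at that point. The coordinators omitting $x$ supply these actions.

For every $U\ni x$, every $R\not\ni x$ and every $z\in Z^{\mathcal K}_U$, coordinator $R\cap U$ hosts a *copy* of the coordinator $R$ of $\mathcal H$, run at the point $(y_U,z)$. The output of the copy depends only on $y_{R\cap U}$ and on the restriction of $z$ to $R\setminus U$. We identify copies for the same pair $(R,U)$ with the same restriction. By (N2) for $\mathcal K$, each pair has $O(\lambda^{\varphi(R\mid U)})$ copies.

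For $U=[r]$, each $R$ hosts itself at the true signals. If $R$ is a view, this copy supplies its action in $\mathcal H'$.

The messages of $\mathcal H'$ are of three kinds.

1. The messages of $\mathcal K$.
2. For each $U\ni x$ and each view $V\not\ni x$, coordinator $V\cap U$ sends to $U$ the actions of its $(V,U)$-copies.
3. For each $U\ni x$ and $T\subsetneq R$ with $x\notin R$, coordinator $T\cap U$ sends to $R\cap U$ the messages that its $(T,U)$-copies address to $R$. If the two hosts coincide, nothing is sent, and the host evaluates its copies in order of inclusion.

If a host $Q=R\cap U$ meets $D$, then so does $R$, and the copy has a rule. The host runs it using the probes $(z|_{R\setminus U},z')$ for $z'\in Z^{\mathcal H}_R$. If $Q$ does not meet $D$, it is free in $\mathcal H'$. It is then allowed to output what its copies would send, since this is a function of $y_Q$.

*Value.* Fix the seed of $\mathcal H$ and optimal functions for its free coordinators, giving a plan $(f,g)$. Then $u^g$ is a fixed payoff, independent of the seed of $\mathcal K$. With the outputs just described, $\mathcal H'$ earns at least $\bar u(f,g)-\delta$ in expectation over that seed.

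*Condition (N1).* Each pair of coordinators exchanges $O(1)$ of the listed messages, so we check them separately. Those of the first kind satisfy (N1) by induction.

A message of the second kind has length $O(\ell\lambda^{\varphi(V\mid U)})$. Let $b\in U\setminus V$. Then $b\notin V=\mathrm{cl}(V)$ and $(V\cap U)+b\subseteq U$. Lemma 7(c) and (a) give

$$
e(b\mid V\cap U)\ \ge\ e(b\mid V)+\varphi\big(V\mid (V\cap U)+b\big)\ \ge\ 1+\varphi(V\mid U),
$$

as required.

A message of the third kind has length $O(\lambda^{\varphi(T\mid U)})\,k_{\mathcal H}(T,R)$. Suppose it is nonempty, and let $b\in(R\cap U)\setminus T$. By (N1) for $\mathcal H$, we have $b\notin\mathrm{cl}(T)$ and $k_{\mathcal H}(T,R)=O(\ell\lambda^{e(b\mid T)-1})$. Lemma 7(c) and (a) give

$$
e(b\mid T\cap U)\ \ge\ e(b\mid T)+\varphi\big(T\mid(T\cap U)+b\big)\ \ge\ e(b\mid T)+\varphi(T\mid U),
$$

again as required.

*Condition (N2).* The coordinators containing $x$ keep their probes from $\mathcal K$. The probes that $Q=R\cap U$ acquires from the pair $(R,U)$ have $O(\lambda^{\varphi(S\cap R\mid U)+\varphi(S\mid R)})$ restrictions to $S\setminus Q$. Since $Q\subseteq U$ and $Q\cup(S\cap R)\subseteq R$, Lemma 7(a) and (b) give

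$$
\varphi(S\cap R\mid U)+\varphi(S\mid R)\ \le\ \varphi(S\cap R\mid Q)+\varphi\big(S\mid Q\cup(S\cap R)\big)\ \le\ \varphi(S\mid Q).\qquad∎
$$

After all signals outside $P$ have been processed, only coordinator $P$ is free.

**Lemma 9 (Close).** *If $P$ is the only free coordinator of a narrow partial hierarchy over $P$, it can be given a rule that preserves narrowness and loses at most $r\delta$.*

*Proof.* Let $F_w(y)$ be the payoff at $y$ when $P$ outputs $w$. Order the signals outside $P$ as $x_1,\dots,x_s$ so that $e_j=e(x_j\mid P)$ is nondecreasing. Put $n_0=1$ and $n_j=C\lceil\lambda\rceil^{e_j}$, for an integer $C$ chosen below.

Build a tree in which each node at depth $j-1$ has $n_j/n_{j-1}$ children. Give each node at depth $j$ a fresh symbol of $x_j$. Each leaf then defines a probe $z$ for $P$. The rule outputs the first $\hat w$ that maximizes the average of $F_w(y_P,z)$ over the leaves.

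*Narrowness.* The messages are unchanged. To evaluate $F_w$, coordinator $P$ simulates every $U\supsetneq P$ at every leaf. It uses the leaves and the probes $(z|_{U\setminus P},z')$ for $z'\in Z_U$.

The leaves have at most $n_j$ restrictions to $(S\cap U)\setminus P$, where $j$ is the largest index with $x_j\in S\cap U$, or $j=0$ if there is none. This number is $O(\lambda^{\varphi(S\cap U\mid P)})$. By Lemma 7(a) and (b),

$$
\varphi(S\cap U\mid P)+\varphi(S\mid U)\le\varphi(S\mid P),
$$

so (N2) holds.

*Loss.* Fix $y_P$ and the values of the old symbols. For a node at depth $j$, evaluate $F_w$ with $x_1,\dots,x_j$ set to the values on its path, and take the expectation over the remaining signals. Let $M_j(w)$ be the average of this quantity over the nodes at depth $j$. Thus $M_0$ is the true mean, and $M_s$ is the objective of the rule. We claim that, for $1\le j\le s$,

$$
\mathbb E\max_w\big(M_j(w)-M_{j-1}(w)\big)\le\delta. \tag{1}
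$$

Condition on the symbols at depths below $j$. By Jensen's inequality, it suffices to prove (1) with the signals $x_{j+1},\dots,x_s$ also fixed. For each $w$, the difference is then an average of $n_j$ independent centered variables, each ranging in an interval of length one.

Let $L=P\cup\{x_{j+1},\dots,x_s\}$. All signals in $L$ are fixed, so $w$ determines the outputs of the coordinators $T\subseteq L$. As a function of the other signals, $F_w$ depends on $w$ only through the actions of these coordinators and their messages to coordinators $U\not\subseteq L$.

The actions take at most $\ell$ bits. Each such $U$ contains some $x_i\notin T$ with $i\le j$, and $e(x_i\mid T)\le e_i\le e_j$. By (N1), the actions and messages together take $K=O(\ell\lambda^{e_j-1})$ bits. Hence at most $2^K$ different functions occur.

Hoeffding's maximal inequality bounds the left side of (1) by $\sqrt{K/(2n_j)}$. Since $n_j\ge C\ell\lambda^{e_j-1}/\varepsilon^2$, this is at most $\delta$ for a large enough $C$.

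Summing (1) over $j$, and using $\mathbb E M_s(w)=M_0(w)$, we obtain

$$
\mathbb E\,M_0(\hat w)\ \ge\ \mathbb E\max_wM_s(w)-s\delta\ \ge\ \max_wM_0(w)-r\delta .
$$

Finally, average over $y_P$ and the old symbols. ∎

The total loss is at most $2r\delta=\varepsilon$, which completes the induction. The case $P=[r]$ consists of Close alone, with $s=0$ and the empty probe.

For the running time, every coordinator has $\lambda^{O(1)}$ probes and outputs $O(\ell\lambda^{e-1})$ bits. Graft multiplies the cost of evaluating a rule by at most $2^{O(\ell)}\lambda^{O(1)}$, and Close multiplies it by at most $2^{O(\ell\lambda^{e-1})}\lambda^{O(1)}$. There are $O(1)$ such operations, so the total is $2^{O(\lambda^e)}$. ∎

### A.3 Proof of Theorem 4

Let $\tau$ be an optimal opponent strategy in $G$, and put $u^\tau(y,a)=\mathbb E_{g\sim\tau}u(y,a,g(y))$. The optimum of the team playing alone with payoff $u^\tau$ is $v(G)$. The opponent can also use $\tau$ in $G'$, so $v(G')$ is at most the optimum for $u^\tau$ on the sampled outcomes.

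Apply Theorem 2 to this sampled problem, with accuracy $\varepsilon/4$. Its seed consists of uniform indices. By (N2) with $S=\{x\}$, only $O(\lambda^{e(x)})$ symbols of signal $x$ occur in the probes.

Rules read nothing but messages and payoff tables. The resulting plan is therefore the restriction to the sample of a joint plan $\hat f$ of $G$, and $\hat f$ depends only on the outcomes at the indices of the seed.

Now draw a uniform index for each signal. With probability at least $1-\sum_xO(\lambda^{e(x)})/m_x\ge1-\varepsilon/4$, none of them occurs in the seed. Conditioned on any such choice of indices, the corresponding outcomes have law $\mu$ and are independent of $\hat f$. The expected payoff is then at most $v(G)$.

It follows that $\mathbb E\,v(G')\le v(G)+\varepsilon/2$. Exchanging the two sides gives $\mathbb E\,v(G')\ge v(G)-\varepsilon/2$.

Changing one sampled outcome of $x$ changes $v(G')$ by at most $1/m_x$. The Efron–Stein inequality gives $\operatorname{Var}v(G')\le\sum_x1/m_x\le\varepsilon^2/4$, and the theorem follows. ∎

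### A.4 Proof of Theorem 3

Put $\delta=\varepsilon/4$. Given a payoff table for either side playing alone, run Theorem 2 with accuracy $\delta/2$, tabulate the plan, and evaluate it. By Markov's inequality it is $\delta$-optimal with probability at least $1/2$. Keeping the best of $k$ trials gives a best-response oracle that fails with probability at most $2^{-k}$ and runs in time $k|Y|2^{O(\lambda^e)}$.

We use these oracles within regret minimization, in the spirit of [13]. For every $y$, maintain a distribution $q_t(y,\cdot)$ on $B$ and a vector $h_t(y,\cdot)\in[0,1]^B$. Write $\langle h,g\rangle=\mathbb E_y\,h(y,g(y))$, and extend $\langle h,\cdot\rangle$ and $\bar u(f,\cdot)$ linearly to $q_t$. In round $t$:

1. Compute a team plan $f_t$ that maximizes $\bar u(\cdot,q_t)$ within $\delta$.
2. Compute an opponent plan $g_t$ that minimizes $\langle h_t,\cdot\rangle$ within $\delta$.
3. Update each $q(y,\cdot)$ with the losses $u(y,f_t(y),\cdot)-h_t(y,\cdot)$.
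4. Update each $h(y,\cdot)$ with the linear gain $h(y,g_t(y))-\sum_\beta q_t(y,\beta)h(y,\beta)$.

With online gradient descent [24], all average regrets are at most $\delta$ after $O(2^\ell/\delta^2)$ rounds. Taking $k=O(\lambda)$ makes all oracle calls succeed with probability at least $9/10$.

Let $\sigma^*$ be an optimal team strategy, and put $h^*(y,\beta)=\mathbb E_{f\sim\sigma^*}u(y,f(y),\beta)$. For every opponent plan $g$, averaging over the rounds gives

$$
\begin{aligned}
\operatorname{avg}\bar u(f_t,g)
&=\operatorname{avg}\big[\bar u(f_t,g)-\langle h_t,g\rangle\big]+\operatorname{avg}\langle h_t,g\rangle\\
&\ge\operatorname{avg}\bar u(f_t,q_t)+\operatorname{avg}\langle h_t,g_t-q_t\rangle-2\delta\\
&\ge\operatorname{avg}\langle h^*,q_t\rangle+\operatorname{avg}\langle h^*,g_t-q_t\rangle-4\delta\\
&=\operatorname{avg}\bar u(\sigma^*,g_t)-\varepsilon\ \ge\ v(G)-\varepsilon .
\end{aligned}
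$$

The first inequality uses the regret of $q$ and the choice of $g_t$. The second uses the choice of $f_t$ and the regret of $h$.

Thus the uniform mixture of the plans $f_t$ guarantees $v(G)-\varepsilon$. The opponent's strategy is computed symmetrically.

To estimate the value, run this algorithm on the sampled game of Theorem 4 and evaluate the two strategies against each other. That game has $\lambda^{O(1)}$ signal profiles. Using accuracy $\varepsilon/20$ in both steps and Markov's inequality gives the claim. ∎

### A.5 Proof of Theorem 5

We use two published results.

**Fact A** [21]. There is $\gamma>0$ such that, for every $n$, a systematic code $\mathrm{Enc}:\{0,1\}^n\to\{0,1\}^{O(n)}$ has relative distance at least $\gamma$. It has an encoding circuit of size $O(n)$, constructible in polynomial time.

**Fact B** [12, building on 6]. From a circuit of size $n$, one can construct in polynomial time a nonadaptive verifier with the following properties.

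- It tosses $O(\log n)$ coins and reads $O(1)$ bits of an input and of a proof of length $n\operatorname{polylog}n$.
- If the input satisfies the circuit, some proof is always accepted.
- If the input is at relative distance $d$ from the satisfying inputs, every proof is rejected with probability $\Omega(d)$. We take $d=1$ when there are no satisfying inputs.

**Oracle tests.** A *test* has independent signals and $O(1)$ *oracles*, which are bit strings. Each oracle has a *type* $(P,x)$ with $x\notin\mathrm{cl}(P)$. It is queried at $O(1)$ positions, which are functions of $y_{P+x}$. Acceptance depends on $y$ and on the bits read.

A *strategy* gives the content of each oracle of type $(P,x)$ as a function of all the signals except $x$. It is *honest* if this content depends only on $y_P$.

Every test defines a team game. Assign each oracle of type $(P,x)$ to a view that contains $P$ and omits $x$. The action of a view is the content of its oracles, and the payoff is one when the test accepts. Every joint plan is a strategy, and every honest strategy is a joint plan. It remains to make the oracles short.

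**Lemma 10 (Splitting).** *Suppose an oracle has type $(P,x)$ and length at most $L_1L_2$, and that $x,b$ are separated at $P$. It can be replaced with one oracle of type $(P+b,x)$ and length $L_1$, and $O(1)$ oracles of type $(P+x,b)$ and length $L_2\operatorname{polylog}L_2$. An independent component $\xi$ with $L_2^{O(1)}$ outcomes is appended to signal $b$. Moreover:*

1. *Every honest strategy of the old test gives an honest strategy of the new test that is accepted at $(y,\xi)$ whenever the old one is accepted at $y$.*
2. *If some strategy of the new test is rejected with probability $\theta$, some strategy of the old test is rejected with probability $O(\theta)$.*

*Proof.* Regard the old oracle as a matrix $\pi$ with $L_1$ rows $\pi_i\in\{0,1\}^{L_2}$. For $j\le L_2$ and $c\in\{0,1\}$, let

$$
C_{j,c}=\{\mathrm{Enc}(s):s_j=c\}.
$$

The code is systematic, so circuits of size $O(L_2)$ recognize these sets. Let $\xi=(p,\rho)$, where $p$ is a uniform position in a codeword and $\rho$ supplies coins for their verifiers from Fact B.

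The *column oracle* has type $(P+b,x)$ and honestly contains $(\mathrm{Enc}(\pi_i)_p)_{i\le L_1}$. For each old query $(i,j)$ there is a *row oracle* of type $(P+x,b)$. It honestly contains the bit $c=\pi_{ij}$, the word $z=\mathrm{Enc}(\pi_i)$, and a proof that $z\in C_{j,c}$.

For each old query, the new test runs the verifier for $C_{j,c}$ with coins $\rho$. It also checks that $z_p$ equals entry $i$ of the column oracle. It then applies the old acceptance condition, using the bits $c$ as the answers.

The test reads the verifier's positions for both values of $c$, so all new query positions depend only on the signals in $P+x+b$. The honest contents respect their types. This proves the first assertion.

For the second, fix a strategy of the new test and the old signals other than $x$. The column oracle is then a function $\mathrm{col}(\xi)$. Define $\pi_i$ to be a string $s$ minimizing

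$$
d_i(s)=\Pr_\xi\big[\mathrm{Enc}(s)_p\ne\mathrm{col}(\xi)_i\big].
$$

The matrix $\pi$ does not depend on $y_x$. For $s\ne\pi_i$ we have $d_i(s)+d_i(\pi_i)\ge\gamma$, and hence $d_i(s)\ge\gamma/2$.

Now fix all of $y$. The row oracles do not depend on signal $b$, so they do not depend on $\xi$. Suppose the row oracle for a query $(i,j)$ has $c\ne\pi_{ij}$. There are two cases.

- If $z$ is at distance at least $\gamma/4$ from $C_{j,c}$, the verifier rejects with probability $\Omega(1)$.
- Otherwise $z$ is within $\gamma/4$ of some $\mathrm{Enc}(s)$ with $s_j=c$. Then $s\ne\pi_i$, and the column check fails with probability at least $\gamma/4$.

Thus some answer differs from $\pi$ on only an $O(\theta)$ fraction of the points $y$.

In the old test, use $\pi$ for the split oracle. For the other oracles, use their new contents with $\xi$ fixed. This is a valid strategy, and its rejection probability averaged over $\xi$ is at most $\theta+O(\theta)$. Some value of $\xi$ achieves this bound. ∎

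**Iterating the split.** Start from a test with one oracle of type $(\emptyset,x)$ and length at most $q^{e(x)}$. We maintain that each oracle of type $(P,x')$ has length at most $q^{e(x'\mid P)}\operatorname{polylog}q$.

If $e(x'\mid P)\ge2$, choose $b$ attaining the maximum in Definition 1. Apply Lemma 10 with

$$
L_1=q^{e(x'\mid P+b)}\operatorname{polylog}q,\qquad L_2=q^{e(b\mid P+x')}.
$$

The invariant is preserved. The set $P$ grows at each split, so after $O(1)$ splits every oracle has exponent one.

The resulting game has $\ell=q\operatorname{polylog}q$, and the number of signal profiles has been multiplied by $q^{O(1)}$. If every strategy of the initial test is rejected with probability $\Omega(1)$, the game has value at most $1-4\varepsilon_0$, where $\varepsilon_0>0$ does not depend on $q$.

**Proof of part 1.** Put $K=q^{e(x)}$. In the initial test, $y_x=(i,c)$ is uniform in $[K]\times\{0,1\}$, the other signals are constant, and the test accepts if $\pi_i=c$. Every strategy is rejected with probability $1/2$, so $v(G)\le1-4\varepsilon_0$.

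Suppose $m_x\le\varepsilon_0K$. Given the sample, set $\pi_i=c$ for the first sampled pair with each index $i$. The expected fraction of sampled pairs that repeat an earlier index is at most $m_x/K\le\varepsilon_0$. By Lemma 10(1), the corresponding joint plan wins on all the other pairs, whatever the remaining signals are. Hence $\mathbb E\,v(G')\ge1-\varepsilon_0$. Finally, $K\ge\ell^{e(x)}/\operatorname{polylog}\ell$.

**Proof of part 2.** By sparsification [16], the randomized ETH excludes time $2^{o(n)}$ for 3SAT with $n$ variables and $O(n)$ clauses. Given such a formula, choose $x$ with $e(x)=e$.

The initial test is the verifier of Fact B for the formula, with its coins placed in $y_x$. Its oracle holds an assignment and a proof, of total length $K=n\operatorname{polylog}n$. Take $q=\lceil K^{1/e}\rceil$.

The resulting game has $\ell=n^{1/e}\operatorname{polylog}n$ and size $N=2^{O(\ell)}$, and it is constructed in time $2^{O(\ell)}$. Its value is one if the formula is satisfiable, and at most $1-4\varepsilon_0$ otherwise. Since $e\ge2$, an algorithm running in time $\mathrm{poly}(N)\,2^{O(\ell^{e-\eta})}$ would decide satisfiability in time $2^{o(n)}$. ∎

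In Theorem 1, when the larger exponent belongs to $\mathcal W$, apply these constructions to the opponent with the payoff $1-u$.

## B Information Structure in Card Games

We prove Proposition 6.

**Chains.** A pair separated at $P$ gives two incomparable views containing $P$. So all exponents at $P$ are at most one when these views form a chain. Conversely, two incomparable views give a pair separated at $\emptyset$, and hence $e\ge2$.

**Nested or disjoint sets of views.** If $x,b$ are separated at $P$, the sets of views that see them are not nested, so they are disjoint. Then $\mathrm{cl}(P+x+b)=[r]$, and both terms in Definition 1 equal one.

**Private hands and public cards.** Let the hands be $x_1,x_2,\dots$ and the public cards $z_1,\dots,z_H$. If $P$ contains a hand, the views containing it form a chain.

Otherwise, let $h$ be the index of the last public card in $P$, or zero if there is none. Two public cards are never separated. In any separated pair, one term is therefore conditioned on a hand and equals one. The other is conditioned on a hand or on a later public card. Downward induction on $h$ bounds all exponents at $P$ by $H-h+2$.

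For equality, expand $e(x_1\mid\emptyset)$ using $z_1,\dots,z_H,x_2$ in turn.

**Nested knowledge, and cards shown later.** Both structures have signals $s_1,\dots,s_p,z_1,\dots,z_H$, with closed sets

$$
P_{ij}=\{s_1,\dots,s_i,z_1,\dots,z_j\}.
$$

For nested knowledge, $p=n-1$, the members initially see $0,1,\dots,n-1$ of the signals $s_i$, and every $P_{ij}$ is a view. For cards shown later, $p=H$, and the views are the sets $P_{pj}$ and $P_{iH}$.

Put $E(i,j)=\binom{p-i+H-j}{p-i}$, which is nonincreasing in each argument. Suppose $\mathrm{cl}(P)=P_{ij}$. A separated pair at $P$ gives two incomparable closures, one containing $P_{i+1,j}$ and the other containing $P_{i,j+1}$. By downward induction and Pascal's identity, all exponents at $P$ are at most $E(i,j)$.

Conversely, $s_{i+1}$ and $z_{j+1}$ are separated at $P_{ij}$ whenever $i<p$ and $j<H$. The same induction shows that each of them, when it exists, has exponent at least $E(i,j)$ at $P_{ij}$. Hence $e=\binom{p+H}{H}$.

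**Signals seen when drawn or never.** Let $k$ be the number of members who see all of $P$. Let $d$ be the number of times after the last draw in $P$, with $d=H$ for $P=\emptyset$.

Adding a signal outside $\mathrm{cl}(P)$ decreases $k$ or $d$. In a separated pair, at least one signal decreases $k$. Otherwise all $k$ members would see both signals, and every view containing $P$ and the later one would contain the earlier one.

So the largest exponent $E(k,d)$ satisfies $E(1,d)\le1$ and, for $k\ge2$,

$$
E(k,d)\le E(k-1,d)+\max\{E(k-1,d),\,E(k,d-1)\},
$$

where the last entry is omitted for $d=0$. Induction gives $E(k,d)\le2^{k-1}\binom{d+k-1}{d}$.

**All signals but one's own.** Here $\mathrm{cl}(P)=P$ for every $P$, so any two signals outside $P$ are separated. The recursion gives $e(x\mid P)=2^{r-|P|-1}$ for $x\notin P$. ∎
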